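\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sim}{\Delta^{M-1}}
\DeclareMathOperator{\dive}{div}

\title[From the Moran process to the replicator dynamics]{From the Moran process with weak selection to the replicator dynamics: A short proof via a mean-square identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

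\begin{document}

\begin{abstract}
We give a short proof of the theorem of Morandotti and Orlando on the large population limit of a discrete Moran process with finitely many strategies and a non-negative payoff matrix. We assume that the population size $N$, the time step $\tau$, and the selection weight $w$ satisfy $w\to0$, $w/(N\tau)\to1$, and $N^2\tau\to\infty$, which includes their scaling. If the initial laws converge, as they always do along a subsequence, then the laws of the proportions converge in the Wasserstein distance, uniformly on a bounded time interval and with an error bound, to the solution of the replicator continuity equation. The proof consists in differentiating one scalar function, the mean-square distance between the interpolated process and the replicator trajectory with the same starting point.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

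\section{Introduction}

A large population of competing agents can be described by following random individual events, or by a deterministic law for the frequencies of the strategies. In evolutionary game theory the standard law of the second kind is the replicator dynamics \cite{TayJon78,HofSig98}. For strategies $u_1,\dots,u_M$ and a payoff matrix $A\in\R^{M\times M}$, it reads
\begin{equation}\label{eq:replicator}
\dot x=b(x)\,,\qquad b_i(x):=x_i\big((Ax)_i-x\cdot Ax\big)\,,\quad i=1,\dots,M\,.
\end{equation}

The standard model of the first kind is the Moran process \cite{Mor62}. There are $N$ agents, and every $\tau$ units of time a uniformly chosen agent adopts the strategy of an agent chosen proportionally to fitness. The fitness is $1-w+w\pi$, where $\pi$ is the agent's expected payoff; selection is called weak when the weight $w$ is small.

Assume that $A$ has non-negative entries, fix $T>0$, and run the process on $[0,T]$ with parameters $\tau_k=T/k$, $N_k$, $w_k$. Let $\lambda^k(t)$ be the vector of proportions, interpolated affinely in time, and let $\Lambda^k_t$ be its law. Morandotti and Orlando \cite[Theorems~5.3 and~5.4]{MorOrl25} proved the following result. If
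\begin{equation}\label{eq:scaling}
N_k\sim\tau_k^{-\alpha}\,,\qquad w_k\sim\tau_k^{\beta}\,,\qquad \alpha>\tfrac12\,,\quad\beta>0\,,\quad\alpha+\beta=1\,,
\end{equation}
then, along a subsequence independent of $t$, the laws $\Lambda^k_t$ converge in the $1$-Wasserstein distance to a Lipschitz curve $\Lambda_t$ that solves
\begin{equation}\label{eq:continuity}
\partial_t\Lambda_t+\dive(b\Lambda_t)=0
\end{equation}
in the sense of distributions, with initial datum $\Lambda_0$.

The purpose of this note is to give a short and self-contained proof of this theorem. In place of \eqref{eq:scaling} we only need that
\begin{equation}\label{eq:epsilon}
\e_k:=\Big|\frac{w_k}{N_k\tau_k}-1\Big|+w_k+\frac{1}{N_k\sqrt{\tau_k}}
\end{equation}
tends to zero. We also obtain the bound
\[
\sup_{t\in[0,T]}\W_1(\Lambda^k_t,\Lambda_t)\le C\big(\W_1(\Lambda^k_0,\Lambda_0)+\e_k\big)
\]
as soon as $N_k\ge2$ and $w_k\le\frac12$, with $C$ depending only on $A$ and $T$.

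The passage from stochastic models to \eqref{eq:replicator} has been studied many times; see, e.g., \cite{BorSar97,TraClaHau05,ChaSou09}. Three methods are relevant here.
\begin{itemize}
\item The Eulerian method of \cite{MorOrl25} derives an approximate form of \eqref{eq:continuity}, proves compactness of the curves $t\mapsto\Lambda^k_t$ by an Arzel\`a--Ascoli type argument, and identifies the limit by a uniqueness theorem. It is extended in \cite{ADMOS26} to compact metric strategy spaces and to diffusive limits, which we do not treat. Convergence under the sole scaling condition $\e_k\to0$ is among the regimes covered there.
\item The martingale method \cite{Kur71,BenWei03,BenLeB08,DarNor08} isolates the accumulated noise as a martingale, estimates it, and inserts the estimate in a pathwise Gronwall argument. A concise version in continuous time is \cite[Section~4.1]{DarNor08}, and it can be adapted to the present chain.
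\item The moment method studies the mean and the variance of the process; see \cite[Chapter~8]{Nor72} and, in continuous time, the elementary proofs in \cite{Arm16,KarMar23}. Armbruster \cite{Arm16} closes a system for the first two moments by Taylor's formula. Kara and Martins \cite{KarMar23} use one Gronwall argument for the variance and another for the mean. These are the works closest to ours.
\end{itemize}

Our proof has a single unknown, $m(t)=\E[|\lambda^k(t)-x(t)|^2]$, where $x$ solves \eqref{eq:replicator} from the random point $\lambda^k(0)$. The whole curve $x$ is known at time $0$, so the noise of a step is orthogonal to all of $\lambda^k(t)-x(t)$ except the part created during that same step. This gives an exact formula for $\dot m$, namely \eqref{eq:identity}, and one application of Gronwall's lemma yields $m\le C\e_k^2$ (Proposition~\ref{prop:mean_square}). There is no accumulated noise to estimate, no separate study of mean and variance, and no time discretization of \eqref{eq:replicator}. The result of \cite{MorOrl25} then follows from the triangle inequality and the chain rule (Theorems~\ref{thm:convergence} and~\ref{thm:equation}). Compactness is used only for the initial laws. Uniqueness for \eqref{eq:continuity} is not used at all; we include its classical proof in Section~\ref{sec:replicator} for completeness.

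The ingredients of this argument are not new. Expanding a squared distance so that centered noise drops out goes back at least to Robbins and Monro \cite{RobMon51}, and it is the basis of the mean-square analysis of numerical schemes \cite[Section~1.1]{MilTre04}. Differentiation along the affine interpolant is used, for general test functions, in \cite[Proposition~4.4]{MorOrl25}. Our contribution is to combine the two: for the one random test function $|\lambda-x(t)|^2$ the differentiation is exact, and it suffices for the whole theorem.

\section{Notation and basic definitions}\label{sec:notation}

\subsubsection*{Conventions}
We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_M$ for the standard basis of $\R^M$, and $\Sim:=\{\lambda\in[0,1]^M:\sum_i\lambda_i=1\}$. The relation $a_k\sim a_k'$ means $a_k/a_k'\to1$ (see also Remark~\ref{rem:gamma}). The constants $C$, $C_0$, and those implicit in $\OO(\cdot)$ depend only on the matrix $A$ and on $T$.

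\subsubsection*{$1$-Wasserstein distance}
Let $\Prob(\Sim)$ be the set of Borel probability measures on $\Sim$. The distance $\W_1(\mu,\nu)$ is the infimum of $\E[|X-Y|]$ over all pairs of random vectors with laws $\mu$ and $\nu$. Directly from this definition, the pushforwards by a Lipschitz map $F\colon\Sim\to\Sim$ satisfy $\W_1(F_\#\mu,F_\#\nu)\le\mathrm{Lip}(F)\,\W_1(\mu,\nu)$. The metric space $(\Prob(\Sim),\W_1)$ is compact \cite[Remark~6.19]{Vil08}.

\subsubsection*{Replicator flow}
The field $b$ is polynomial; let $L$ be its Lipschitz constant on $\Sim$. Along a solution of \eqref{eq:replicator}, each of the quantities $x_1,\dots,x_M$, and $1-\sum_ix_i$ solves a scalar equation of the form $\dot y=c(t)y$. Hence a solution starting in $\Sim$ stays there and exists for all times. We denote the resulting flow by $\Psi_t\colon\Sim\to\Sim$. By Gronwall's lemma, $\mathrm{Lip}(\Psi_t)\le e^{Lt}$ for $t\ge0$.

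\section{The discrete stochastic process}\label{sec:process}

We recall the Markov chain of \cite[Section~3]{MorOrl25}. In this section and the next one $k$ is fixed, and we omit it from $N_k$, $w_k$, $\tau_k$, $\e_k$, and $\lambda^k$.

\subsubsection*{Standing assumptions}
Throughout the paper, $A=(a_{ij})$ has non-negative entries, $N\ge2$, and $0\le w\le\frac12$. If $\e_k\to0$, the last two conditions exclude only finitely many $k$.

\subsubsection*{Time and proportions}
Let $t_h:=h\tau$ for $h=0,\dots,k$. The component $\lambda_i(t_h)$ of the random vector $\lambda(t_h)\in\Sim$ is the fraction of the $N$ agents that use $u_i$ at time $t_h$. The initial configuration has an arbitrary law. We let $\F_h$ be the $\sigma$-algebra generated by $\lambda(t_0),\dots,\lambda(t_h)$.

\subsubsection*{Payoff and fitness}
When the proportions are $\lambda$, the mean payoff of a $u_i$-agent against the other $N-1$ agents, its fitness, and the mean fitness of the population are
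\begin{equation}\label{eq:fitness}
\pi_i=\frac{N(A\lambda)_i-a_{ii}}{N-1}\,,\qquad f_i=1-w+w\pi_i\,,\qquad \overline f=\lambda\cdot f=1-w+w\,\lambda\cdot\pi\,.
\end{equation}
If $u_i$ is present, then $N\lambda_i\ge1$ and so $\pi_i\ge0$. Thus $\overline f\ge\frac12$ in every state of the chain.

\subsubsection*{Transitions}
Let $I_h$ be the index of the strategy that is copied between $t_h$ and $t_{h+1}$, and $J_h$ the index of the strategy that is abandoned. Given $\F_h$, they are drawn independently with
\begin{equation}\label{eq:transitions}
\PP(I_h=i\mid\F_h)=\frac{\lambda_if_i}{\overline f}\,,\qquad\PP(J_h=i\mid\F_h)=\lambda_i\,,
\end{equation}
the right-hand sides being evaluated at $\lambda=\lambda(t_h)$. The new state is $\lambda(t_{h+1})=\lambda(t_h)+\frac1N(e_{I_h}-e_{J_h})$.

\section{Lagrangian specification of the discrete stochastic process}\label{sec:Lagrangian}

\subsubsection*{Piecewise affine interpolation}
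For $t\in[t_h,t_{h+1}]$ we set
\begin{equation}\label{eq:interpolation}
\lambda(t):=\lambda(t_h)+(t-t_h)v_h\in\Sim\,,\qquad v_h:=\frac{e_{I_h}-e_{J_h}}{N\tau}\,.
\end{equation}
The velocity satisfies $|v_h|\le\sqrt2/(N\tau)$. We denote its conditional mean by $\overline v_h:=\E[v_h\mid\F_h]$.

\subsubsection*{Comparison with the flow}
The following estimate is the core of the paper.

\begin{proposition}\label{prop:mean_square}
Let $\lambda(t)$ be as in \eqref{eq:interpolation} and $\e$ as in \eqref{eq:epsilon}. Then
\[
\E\big[|\lambda(t)-\Psi_t(\lambda(0))|^2\big]\le C^2\e^2\qquad\text{for every }t\in[0,T]\,.
\]
\end{proposition}

We first compute the mean velocity. This is the usual drift computation for the Moran process; compare \cite[Lemma~4.5]{MorOrl25}.

\begin{lemma}\label{lem:drift}
For $t\in[t_h,t_{h+1}]$ we have $|\overline v_h-b(\lambda(t))|\le C_0\e$ almost surely.
\end{lemma}

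\begin{proof}
By \eqref{eq:transitions} and \eqref{eq:fitness}, with $\lambda=\lambda(t_h)$,
\[
(\overline v_h)_i=\frac1{N\tau}\Big(\frac{\lambda_if_i}{\overline f}-\lambda_i\Big)=\frac{w}{N\tau}\,\frac{\lambda_i(\pi_i-\lambda\cdot\pi)}{\overline f}\,.
\]
Here $\pi=A\lambda+\OO(1/N)$ and $\frac12\le\overline f=1+\OO(w)$, so the last fraction is bounded and equals $b_i(\lambda)+\OO(w+1/N)$. Since $1/N\le\sqrt T\e$, this gives $\overline v_h=b(\lambda(t_h))+\OO(\e)$. Finally, $|b(\lambda(t))-b(\lambda(t_h))|\le\sqrt2L/N=\OO(\e)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean_square}]
Set $x(t):=\Psi_t(\lambda(0))$, $z(t):=\lambda(t)-x(t)$, and $m(t):=\E[|z(t)|^2]$. The chain has finitely many trajectories, so this expectation is a finite sum, and $m$ is continuous and piecewise $C^1$. For $t\in(t_h,t_{h+1})$ we have
\[
z=\big(\lambda(t_h)-x(t)\big)+(t-t_h)v_h\,,\qquad\dot z=\big(\overline v_h-b(x)\big)+\big(v_h-\overline v_h\big)\,.
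\]
The vectors $\lambda(t_h)-x(t)$ and $\overline v_h$ are $\F_h$-measurable, hence orthogonal in $L^2(\PP;\R^M)$ to $v_h-\overline v_h$. Therefore
\begin{equation}\label{eq:identity}
\tfrac12\dot m(t)=\E[z\cdot\dot z]=\E\big[z\cdot(\overline v_h-b(x))\big]+(t-t_h)\,\E\big[|v_h-\overline v_h|^2\big]\,.
\end{equation}
By Lemma~\ref{lem:drift}, $|\overline v_h-b(x)|\le C_0\e+L|z|$. The last term in \eqref{eq:identity} is at most $\tau\,\E[|v_h|^2]\le2/(N^2\tau)\le2\e^2$. Using $2C_0\e|z|\le|z|^2+C_0^2\e^2$, we obtain
\[
\dot m\le(2L+1)\,m+(C_0^2+4)\,\e^2\,.
\]
Since $m(0)=0$, Gronwall's lemma gives $m(t)\le(C_0^2+4)\,Te^{(2L+1)T}\e^2$ on $[0,T]$.
\end{proof}

\section{Continuous-time large population limit}\label{sec:limit}

We restore the index $k$ and let $\Lambda^k_t\in\Prob(\Sim)$ be the law of $\lambda^k(t)$. The scaling \eqref{eq:scaling} implies $\e_k\to0$, because
\[
\frac{w_k}{N_k\tau_k}\sim\tau_k^{\alpha+\beta-1}=1\,,\qquad w_k\sim\tau_k^\beta\to0\,,\qquad\frac1{N_k\sqrt{\tau_k}}\sim\tau_k^{\alpha-1/2}\to0\,.
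\]
Hence the next two statements contain \cite[Theorems~5.3 and~5.4]{MorOrl25}.

\begin{theorem}\label{thm:convergence}
Under the standing assumptions of Section~\ref{sec:process}, let $\Lambda_0\in\Prob(\Sim)$ and $\Lambda_t:=(\Psi_t)_\#\Lambda_0$. Then $t\mapsto\Lambda_t$ is Lipschitz for $\W_1$, and
\begin{equation}\label{eq:rate}
\sup_{t\in[0,T]}\W_1(\Lambda^k_t,\Lambda_t)\le C\e_k+e^{LT}\,\W_1(\Lambda^k_0,\Lambda_0)\,.
\end{equation}
In particular, if $\e_k\to0$, then $\Lambda^k_t\to\Lambda_t$ uniformly on $[0,T]$ along every subsequence (possibly the whole sequence) on which $\Lambda^k_0\to\Lambda_0$. For arbitrary initial laws $\Lambda^k_0$, such a subsequence exists for some $\Lambda_0$.
\end{theorem}

\begin{proof}
If $Y$ has law $\Lambda_0$, then $\W_1(\Lambda_t,\Lambda_s)\le\E[|\Psi_t(Y)-\Psi_s(Y)|]\le|t-s|\max_{\Sim}|b|$. Next, $\Psi_t(\lambda^k(0))$ has law $(\Psi_t)_\#\Lambda^k_0$, so the triangle inequality gives
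\[
\W_1(\Lambda^k_t,\Lambda_t)\le\E\big[|\lambda^k(t)-\Psi_t(\lambda^k(0))|\big]+\W_1\big((\Psi_t)_\#\Lambda^k_0,(\Psi_t)_\#\Lambda_0\big)\,.
\]
The first term is at most $C\e_k$ by Proposition~\ref{prop:mean_square} and the Cauchy--Schwarz inequality. The second is at most $e^{LT}\W_1(\Lambda^k_0,\Lambda_0)$. This proves \eqref{eq:rate}. The last assertion is the compactness of $\Prob(\Sim)$.
\end{proof}

\begin{theorem}\label{thm:equation}
Under the standing assumptions of Section~\ref{sec:process}, suppose that $\e_k\to0$ and that, along a subsequence, $\W_1(\Lambda^k_t,\Lambda_t)\to0$ for every $t\in[0,T]$. Then $\Lambda_t=(\Psi_t)_\#\Lambda_0$, and this curve solves \eqref{eq:continuity} with initial datum $\Lambda_0$. That is, for every $\phi\in C^\infty_c((-\infty,T)\times\R^M)$,
\begin{equation}\label{eq:weak}
\int_0^T\!\!\int_{\Sim}\big(\partial_t\phi+\D\phi\,b\big)(t,\lambda)\,\dd\Lambda_t(\lambda)\,\dd t=-\int_{\Sim}\phi(0,\lambda)\,\dd\Lambda_0(\lambda)\,.
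\end{equation}
\end{theorem}

\begin{proof}
Since $\Lambda^k_0\to\Lambda_0$ along the subsequence, Theorem~\ref{thm:convergence} gives $\Lambda_t=(\Psi_t)_\#\Lambda_0$. For $y\in\Sim$, the chain rule yields
\[
\int_0^T\big(\partial_t\phi+\D\phi\,b\big)(t,\Psi_t(y))\,\dd t=\int_0^T\frac{\dd}{\dd t}\phi(t,\Psi_t(y))\,\dd t=-\phi(0,y)\,.
\]
Integrating in $y$ with respect to $\Lambda_0$, we get \eqref{eq:weak}.
\end{proof}

The proof of the main result is now complete. The rest of the paper contains complements.

\begin{remark}\label{rem:gamma}
If $N_k=\lceil\tau_k^{-\alpha}\rceil$ and $w_k=\tau_k^{1-\alpha}$ with $\frac12<\alpha<1$, then $\e_k=\OO(\tau_k^{1-\alpha}+\tau_k^{\alpha-1/2})$.

If $\sim$ in \eqref{eq:scaling} is read only up to bounded factors, then $w_k/(N_k\tau_k)\to\gamma\in(0,\infty)$ along a subsequence. Replace $b$ by $\gamma b$, and the first term in \eqref{eq:epsilon} by $|w_k/(N_k\tau_k)-\gamma|$. The same proofs, with constants depending also on $\gamma$, give subsequential convergence to the Lipschitz curve $(\Psi_{\gamma t})_\#\Lambda_0$, which solves \eqref{eq:continuity} with velocity $\gamma b$.
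\end{remark}

\begin{remark}
The identity \eqref{eq:identity} also gives the maximal estimate usually derived from Doob's $L^2$ inequality, by the stopping argument of Kolmogorov's inequality. In the notation of Section~\ref{sec:Lagrangian}, fix $r>0$ and let $\rho$ be the first $t_h$ with $|z(t_h)|\ge r$, or $T$ if there is none. As $\{\rho>t_h\}\in\F_h$, its indicator may be inserted in each expectation in \eqref{eq:identity}. The proof of Proposition~\ref{prop:mean_square} then applies to $\E[|z(\min\{t,\rho\})|^2]$, and so
\[
\PP\Big(\max_{0\le h\le k}|z(t_h)|\ge r\Big)\le\frac{\E[|z(\rho)|^2]}{r^2}\le\frac{C^2\e^2}{r^2}\,.
\]
\end{remark}

\section{Replicator dynamics}\label{sec:replicator}

By Theorem~\ref{thm:equation}, the limit $\Lambda_t$ is the law at time $t$ of the replicator dynamics started with law $\Lambda_0$. It is classical that \eqref{eq:continuity} has no other solution, see \cite[Section~8.1]{AmbGigSav08}; this fact is quoted in \cite[Section~6]{MorOrl25}. We recall the standard duality argument.

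\begin{proposition}
Let $t\in[0,T]\mapsto\Lambda_t\in\Prob(\Sim)$ be a $\W_1$-continuous curve satisfying \eqref{eq:weak} for every $\phi\in C^\infty_c((-\infty,T)\times\R^M)$. Then $\Lambda_t=(\Psi_t)_\#\Lambda_0$ for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
Multiply $b$ by a compactly supported smooth function equal to $1$ near $\Sim$, so that $\Psi$ extends to a smooth flow on $\R^M$ with bounded speed. Given $g\in C^\infty_c((0,T)\times\R^M)$, set
\[
\phi(t,\lambda):=-\int_t^Tg\big(s,\Psi_{s-t}(\lambda)\big)\,\dd s\,.
\]
After a cut-off at negative times, $\phi$ is an admissible test function. Differentiating $\phi(t,\Psi_t(y))=-\int_t^Tg(s,\Psi_s(y))\,\dd s$ shows that $\partial_t\phi+\D\phi\,b=g$ for $t\in[0,T]$. Thus \eqref{eq:weak} becomes
\[
\int_0^T\!\!\int_{\Sim}g(t,\lambda)\,\dd\Lambda_t(\lambda)\,\dd t=\int_0^T\!\!\int_{\Sim}g(t,\Psi_t(y))\,\dd\Lambda_0(y)\,\dd t\,.
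\]
Since $g$ is arbitrary and both curves are continuous, they coincide.
\end{proof}

\end{document}
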